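\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cS}{{\mathcal S}}
\newcommand{\bA}{{\mathbf A}}
\newcommand{\bH}{{\mathbf H}}
\newcommand{\bP}{{\mathbf P}}
\newcommand{\bb}{{\mathbf b}}
\newcommand{\eop}{\hfill $\blacksquare$\medskip}

\begin{document}
\title[Local universality of circular and triangular operators]
{Continuous circular operators, spectral subspaces\\
and local universality of the triangular operator}
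\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We restrict an operator $z$ to its Haagerup--Schultz subspace for the disc with
center $w$ and radius $r$, and study the restriction of $(z-w)/r$ as
$r\rightarrow 0$. We prove that it converges in *-moments to the circular
operator, and that its norm tends to $2$, in three cases: for continuous
circular operators with a variance profile bounded above and away from zero, at
every point of the open spectral disc; for free circular perturbations of an
arbitrary element of a tracial von Neumann algebra, at every bulk point; and for
noncomposite polynomials in free semicircular operators, at Lebesgue almost
every point of the support of the Brown measure. Sets of other shapes give
DT-operators. It follows that if matrices of bounded norm converge to such an
operator in *-moments and in eigenvalue distribution, then the rescaled strictly
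upper triangular part of their Schur form near $w$ converges to the triangular
operator of Dykema and Haagerup, when first the dimension tends to infinity and
then $r$ tends to zero.
\end{abstract}

\maketitle

\section{Introduction}

Large matrices with i.i.d. complex Gaussian entries, called Ginibre matrices,
are described by the circular operator $c$ of Voiculescu [24]. When the
variances of the entries follow a profile $|g|^2$, where
$g\in L^{\infty}([0,1]^2)$, the limit is a circular element over
$L^{\infty}[0,1]$, as follows from the work of Shlyakhtenko [20]. Lenczewski
[15] realized it on a direct integral of Hilbert spaces as
$$
\zeta(g)=\wp(g,u')+\wp^*(g^t,u''),
$$
and we will call $\zeta(g)$ a {\it continuous circular operator}. Two examples
are singled out in [15]. The characteristic function of the square gives $c$,
and that of the triangle gives the triangular operator $T$ of Dykema and
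Haagerup [7]. In this paper we show that these two examples describe the local
structure of a large class of non-normal operators.

The two examples are linked by the Schur decomposition. The strictly upper
triangular part of the Schur form of a Ginibre matrix is again Gaussian and is
independent of the eigenvalues. Consequently, $c$ is distributed as the sum of
$T$ and a diagonal operator, and its restrictions to spectral subspaces can be
computed [6,7]. Haagerup and Schultz [10] later constructed a spectral subspace,
with projection $P(z,\Omega)$, for every element $z$ of a tracial von Neumann
algebra and every Borel set $\Omega$. Their theorem gives the Brown measure of
the restriction, but not its *-distribution. The computations of the latter that
we know from the literature rely on an exact invariance. They concern
DT-operators [7], and R-diagonal operators cut along circles centered at the
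origin [23]. For variance profiles, circular perturbations and polynomials, the
Brown measure is by now well studied [1,4,5,26], but no explicit Schur form is
available.

Our main result says that on small sets the *-distribution of the restriction
does not depend on the model. Let $z$ and $w\in\C$ be as in one of the following
cases.
\begin{enumerate}
\item[(A)] $z=\zeta(g)$, where $g$ and $1/g$ are essentially bounded, and
$|w|^2$ is smaller than the spectral radius of the integral operator with kernel
$|g|^2$.
\item[(B)] $z=x+\sqrt{t}\,c$, where $t>0$ and $x$ is an arbitrary element of a
tracial von Neumann algebra which is *-free from $c$, and $w$ lies in the bulk,
that is, $t\,\tau(|x-w|^{-2})>1$. The value $+\infty$ is allowed.
\item[(C)] $z=f(s_1,\ldots,s_\nu)$, where $s_1,\ldots,s_\nu$ are free
semicircular operators and $f$ is a noncomposite noncommutative polynomial, and
$w$ lies in the support of the Brown measure of $z$, outside a Lebesgue null set
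depending on $f$.
\end{enumerate}
Here a nonconstant polynomial is {\it noncomposite} if it is not of the form
$p\circ h$ with $p$ a polynomial in one variable of degree at least two. Let
$P_r=P(z,D(w,r))$, where $D(w,r)$ is the open disc, and let
$Z_r=r^{-1}(z-w)P_r$. We prove in Theorem 6.1 that
$$
\lim_{r\rightarrow 0}
\frac{\tau(Z_r^{\epsilon_1}\ldots Z_r^{\epsilon_k})}{\tau(P_r)}
=\tau(c^{\epsilon_1}\ldots c^{\epsilon_k})
\qquad{\rm and}\qquad
\lim_{r\rightarrow 0}\|Z_r\|=2
$$
for all $\epsilon_1,\ldots,\epsilon_k\in\{1,*\}$. No parameter of the model
survives in the limit, not even the density of the Brown measure at $w$. We also
identify the limit for sets of any other shape, and the limit law of the angles
between the spectral subspaces of $z$ and $z^*$.

The triangular operator appears when we return to matrices. Suppose that
matrices of bounded norm converge to $z$ in *-moments and in eigenvalue
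distribution. Order the eigenvalues by their distance from $w$, take the corner
of the Schur form which belongs to $D(w,r)$, remove its diagonal and divide by
$r$. We show in Theorem 7.1 that the result converges to $T$ in *-moments, when
first the dimension tends to infinity and then $r\rightarrow 0$. Thus the
volumes and the alternating trees of [15] give the local Schur moments in all
three cases.

These results complement the microscopic theory, which deals with finitely many
eigenvalues or eigenvectors at a time. Examples are the bulk universality
theorem of Maltsev and Osman [17] and the law of Ginibre eigenvector overlaps
found by Bourgade and Dubach [2]. Our subspaces have dimension proportional to
the size of the matrix. We do not treat radii which shrink with the dimension,
points of the spectral edge, or composite polynomials.

The mechanism behind the theorem is as follows. We replace the spectral
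parameter by a matrix $w+a$ and consider the Dyson equation for $z-w-a$. In the
bulk this equation is degenerate, since its solutions are moved by similarities
of $a$. The obstruction to solving it is a power series in $a$ and $a^*$ whose
leading term is a multiple of $[a,a^*]$, and this term is all that remains of
the model after rescaling. It determines the joint law of the rescaled
resolvents. Evaluated at a weighted shift, it also gives the bound on $\|Z_r\|$.

Several tools are borrowed. The idea of integrating an unbounded resolvent along
a contour, in the quasinormed sense of Turpin and Waelbroeck, is due to Haagerup
and Schultz [10]. We need a version which is uniform in $r$. Our factorization
on the Fock space is of the type used by Lehner [14], and we fix the similarity
by the norm minimization of Kempf and Ness [13]. Case (C) uses the free Bertini
theorem of Vol\v{c}i\v{c} [25] and a determinant functional of the kind studied
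by Mai and Speicher [16]. For self-adjoint noncomposite polynomials, minimal
linearizations have recently been used in a related way in [3].

In Section 2 we collect facts about spectral subspaces. In Section 3 we define
regular points by means of the Dyson equation, and in Section 4 we show that the
points in (A), (B) and (C) are regular. Spectral idempotents and the norm bound
are the subject of Section 5. The limit *-moments are found in Section 6, and
Section 7 contains the application to Schur forms.

Tensor signs are usually omitted, $\Tr$ is the unnormalized and $\tr$ the
normalized matrix trace, and $C$ denotes constants which may depend on the model
and change from line to line.

\section{Spectral subspaces}

Let ${\mathcal M}$ be a von Neumann algebra with a faithful normal tracial state
$\tau$. Unbounded operators are taken in the *-algebra of closed densely defined
operators affiliated with ${\mathcal M}$. The {\it Brown measure} $\mu_z$ of
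$z\in{\mathcal M}$ is determined by
$$
\tau(\log|z-\lambda|)=\int\log|\lambda'-\lambda|\,d\mu_z(\lambda').
$$
Corners $p{\mathcal M}p$ carry their normalized traces. We will use the
following known facts.
\begin{enumerate}
\item
If $p$ is a $z$-invariant projection, then
$\mu_z=\tau(p)\mu_{zp}+\tau(p^{\perp})\mu_{p^{\perp}z}$, where the measures on
the right are computed in the corners. The determinant $\exp\tau(\log|X|)$ is
multiplicative on operators with $\tau(\log^+|X|)<\infty$ [9].
\item
For a Borel set $\Omega$, there is a largest $z$-invariant projection
$p=P(z,\Omega)$ such that $\mu_{zp}$ is concentrated on $\Omega$. It has trace
$\mu_z(\Omega)$ and does not depend on the ambient algebra [10]. Countable
unions of sets correspond to suprema of projections [19]. By (1),
$1-P(z,\C\setminus\Omega)$ is the projection of $z^*$ for the complex conjugate
of $\Omega$.
\item
The operators $|z^k|^{1/k}$ converge strongly, and the spectral projection of
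the limit for $[0,r]$ is $P(z,\{|\lambda|\leq r\})$ [10]. In particular, if
$\mu_z$ is concentrated on this disc and $r'>r$, then $(z/r')^k\rightarrow 0$ in
measure.
\item
A ${\rm DT}(\mu,\sigma)$-operator is the limit in *-moments of
$N_n+\sigma T_n$. Here $N_n$ is diagonal with i.i.d. entries of law $\mu$, and
$T_n$ is an independent strictly upper triangular matrix with i.i.d. complex
Gaussian entries of variance $1/n$. The limit of $T_n$ is $T$, and we denote its
trace by $\varphi$. If $\Omega\subset D(0,1)$ has area $|\Omega|>0$ and
$\mu_{\Omega}$ is the uniform probability measure on $\Omega$, then
$cP(c,\Omega)$ is a ${\rm DT}(\mu_{\Omega},\sqrt{|\Omega|/\pi})$-operator. In
particular, $r^{-1}cP(c,D(0,r))$ is circular for $r\leq 1$ [6,7].
\item
Let $\sigma_t(X)$, $t>0$, be the generalized singular numbers of a matrix $X$ of
affiliated operators with respect to $\tau\otimes\Tr$ [8]. Then
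$$
\sigma_{s+t}(X+X')\leq\sigma_s(X)+\sigma_t(X'),\qquad
\sigma_t(X)\leq t^{-1/p}\|X\|_p,
$$
and $(\tau\otimes\Tr)h(|X|)=\int_0^{\infty}h(\sigma_t(X))dt$ for continuous
increasing $h$ with $h(0)=0$.
\end{enumerate}

The next lemma allows us to pass to the limit in spectral subspaces. The
semicontinuity argument in its proof goes back to [10].

\begin{Lemma}
Let $z_n$ be uniformly bounded elements of tracial von Neumann algebras
$({\mathcal M}_n,\tau_n)$ such that $z_n\rightarrow z$ in *-moments and
$\mu_{z_n}\rightarrow\mu_z$ weakly. Let $p_n$ be $z_n$-invariant projections
such that $\tau_n(p_n)\mu_{z_np_n}\rightarrow\mu_z|_{\Omega}$ weakly, where
$\Omega$ is a Borel set. Then $(p_n)=P((z_n),\Omega)$ in every tracial
ultraproduct along a free ultrafilter.
\end{Lemma}
{\it Proof.}
Identify $z$ with $(z_n)$ and put $p=(p_n)$. For $0\leq h\in C_c(\C)$, the
number
$$
U(z,p)=\int h(\lambda)\,\tau\big(p\log|p(z-\lambda)p|\big)\,d^2\lambda
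$$
is a decreasing limit of continuous functions of the joint *-distribution, as we
see by regularizing the logarithm. Hence $U(z,p)\geq\lim U(z_n,p_n)$, and the
same holds for the complementary projections. By (1) and the convergence of
$\mu_{z_n}$, the sum of these two inequalities is an equality. Therefore both
are equalities, and so $\tau(p)\mu_{zp}=\mu_z|_{\Omega}$. By (2),
$p\leq P(z,\Omega)$, and the two projections have the same trace. \eop

\section{Regular points}

Let ${\mathcal M}$ be generated by a von Neumann subalgebra ${\mathcal A}$ and a
standard semicircular system $s_1,\ldots,s_\nu$ which is free from
${\mathcal A}$. We represent ${\mathcal M}$ faithfully and normally on the full
Fock space ${\mathcal H}$ over ${\mathcal A}$ [21], where
$$
s_i=\wp_i+\wp_i^*,\qquad \wp_i^*x\wp_j=\delta_{i,j}\tau(x)\quad
{\rm for}\;x\in{\mathcal A}.
$$

\begin{Definition}
{\rm A {\it linearization} of $z\in{\mathcal M}$ is a matrix
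$L=A_0+\sum_{i=1}^{\nu}A_is_i$, where $A_0\in M_m({\mathcal A})$ and
$A_1,\ldots,A_\nu\in M_m(\C)$, such that, in the decomposition
$\C^m=\C\oplus\C^{m-1}$, the block $L_{22}$ has a bounded inverse and
$z=L_{11}-L_{12}L_{22}^{-1}L_{21}$. For $m=1$ this means that $z=L$. We denote
by $J$ the projection onto the first coordinate.}
\end{Definition}

Let $a,y_1,y_2$ be bounded operators on an auxiliary Hilbert space, and let $\E$
apply $\tau$ to the tensor factor ${\mathcal M}$ only. Define $\bH$ and $\bb$ by
$$
\bH=\begin{pmatrix}Jy_1&L-Ja\\-(L-Ja)^*&Jy_2\end{pmatrix}
=\bb+\sum_{i=1}^{\nu}\bA_is_i,\qquad
\bA_i=\begin{pmatrix}0&A_i\\-A_i^*&0\end{pmatrix}.
$$
The associated {\it Dyson equation} is
\begin{equation}\label{dyson}
W^{-1}=\bb+\cS(W),\qquad{\rm where}\quad
\cS(W)=\sum_{i=1}^{\nu}\bA_i\E(W)\bA_i^*.
\end{equation}
Put $\Sigma=\diag(1,-1)$. We call $W$ {\it admissible} if $W^*=\Sigma W\Sigma$
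and ${\rm Re}\,W$ is positive and invertible. In that case
\begin{equation}\label{blocks}
W=\begin{pmatrix}v_1&-q^*\\q&v_2\end{pmatrix},\qquad
W^{-1}=\begin{pmatrix}u_1&d\\-d^*&u_2\end{pmatrix},
\end{equation}
where the diagonal blocks are positive and invertible, and
\begin{equation}\label{schur}
v_1^{-1}=u_1+du_2^{-1}d^*,\qquad v_2^{-1}=u_2+d^*u_1^{-1}d,\qquad
q=v_2d^*u_1^{-1}.
\end{equation}
If $a$ and $y_1,y_2\geq 0$ are matrices and $\eta>0$, then \eqref{dyson} with
$\bb+\eta$ in place of $\bb$ has exactly one admissible solution. It is the
conditional expectation of $(\bH+\eta)^{-1}$ onto the matrices over
${\mathcal A}$ [12].

\begin{Definition}
{\rm A point $w$ is {\it stable} for $z$ if $z-w$ has a linearization with the
following two properties: \eqref{dyson} has an admissible solution
$W_0\in M_{2m}({\mathcal A})$ for $a=y_1=y_2=0$, and the kernel of the map
\begin{equation}\label{stab}
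X\mapsto X+\E(W_0\cS(X)W_0),\qquad X\in M_{2m}(\C),
\end{equation}
has dimension at most one.}
\end{Definition}

By a {\it power series} we mean a series in noncommuting variables with scalar
coefficients which grow at most exponentially in the length of the word. It can
be evaluated at all operators of sufficiently small norm, and the bound on the
norm does not depend on the Hilbert space.

\begin{Proposition}
Let $0$ be stable for $z$. There are $v>0$ and power series $Y,\omega,\gamma$ in
$a,a^*,y$, with $\omega(0)=v$, such that for all small operators $a$ and $y=y^*$
the operator $Y$ is self-adjoint,
\begin{equation}\label{ward}
vY=y\omega-[a,\gamma],
\end{equation}
and the following statements hold.
\begin{enumerate}
\item[(i)] If $a,y$ are matrices and $y,Y$ are positive definite, then
$$
\E\begin{pmatrix}y&z-a\\-(z-a)^*&Y\end{pmatrix}^{-1}
=\begin{pmatrix}\omega&-\gamma^*\\ \gamma&v\end{pmatrix}.
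$$
\item[(ii)] If $y=0$, $a\in B(\ell^2)$ and $\xi\in{\mathcal H}\otimes\ell^2$
satisfies $(z-a)\xi=0$, then $\langle Y\xi,\xi\rangle\geq 0$.
\end{enumerate}
\end{Proposition}
{\it Proof.}
We take $X=\E(W)$ as the unknown, so that \eqref{dyson} becomes
\begin{equation}\label{fixed}
X=\E\big((\bb+\cS(X))^{-1}\big).
\end{equation}
Let $\omega_1,\omega_2,\gamma$ be the upper left entries of the blocks
$X_{11},X_{22},X_{21}$. Apply $\Tr_m\otimes\E$ to the $(1,1)$ block of
$(\bb+\cS(W))W=1$ and to the $(2,2)$ block of $W(\bb+\cS(W))=1$. The two terms
containing $\cS$ agree, since the $\bA_i$ are scalar, off-diagonal and
skew-adjoint. The two terms containing $A_0$ agree by traciality. What remains
is the identity
\begin{equation}\label{ward0}
y_1\omega_1-\omega_2y_2=[a,\gamma].
\end{equation}
If \eqref{fixed} holds only up to a small error, the same computation gives
\eqref{ward0} up to an error of the same order.

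For $y_1=y_2=0$, equation \eqref{dyson} is preserved by
$W\mapsto e^{t\Sigma}We^{t\Sigma}$, $t\in{\mathbb R}$. We may therefore assume
that $\omega_1=\omega_2=v>0$ at $W_0$. Differentiation in $t$ shows that the
kernel of \eqref{stab} is spanned by $\E\diag(v_1,-v_2)$.

Now put $y_1=y$, replace $\bb$ by $\bb+\eta$, and consider \eqref{fixed}
together with the equation $\omega_2=v$. This is a system of $4m^2+1$ equations
for $y_2$ and the entries of $X$, with parameters $a,a^*,y,\eta$. The Neumann
expansion around $W_0$ shows that it is given by power series. Its linear part
in the unknowns is injective. Indeed, for an element $(\dot X,\dot y_2)$ of the
kernel, the approximate form of \eqref{ward0} gives $v\dot y_2=0$. Then $\dot X$
is a multiple of $\E\diag(v_1,-v_2)$, and $\dot\omega_2=0$ forces $\dot X=0$.

The contraction principle, applied in the Banach algebra of power series with a
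suitable weighted $\ell^1$ norm, now gives a unique solution $(X,Y)$ near
$(\E(W_0),0)$. The system is invariant under
$(X,y_2)\mapsto(\Sigma X^*\Sigma,y_2^*)$, where $y$ and $\eta$ are treated as
self-adjoint variables. By uniqueness $Y=Y^*$, and
$W=(\bb+\eta+\cS(X))^{-1}$ is admissible for small parameters. We set $\eta=0$
and $\omega=\omega_1$. Then \eqref{ward0} becomes \eqref{ward}.

In the situation of (i), the solution for small $\eta>0$ still has $Y>0$, so
$X=\E((\bH+\eta)^{-1})$. The matrix inverted in (i) has positive invertible real
part, and it is the Schur complement in $\bH$ of the invertible block formed by
$L_{22}$ and $-L_{22}^*$. Hence $\bH$ is invertible, and (i) follows by letting
$\eta\rightarrow 0$.

To prove (ii), put $\bP=\sum_i\bA_i\wp_i$ and $\ell=\sum_iA_i^*\wp_i$. Then
$\sum_i\bA_is_i=\bP-\bP^*$ and $\bP^*W\bP=\cS(W)$. Thus \eqref{dyson} yields
$$
\bH=(1-\bP^*W)W^{-1}(1+W\bP)\qquad{\rm and}\qquad u_1=\ell^*v_2\ell .
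$$
The vector $\tilde\xi=(\xi,-L_{22}^{-1}L_{21}\xi)$ is annihilated by $L-Ja$. Let
$$
\Xi=(0,\tilde\xi),\qquad \psi=(1+W\bP)\Xi,\qquad \phi=W^{-1}\psi .
$$
The first component of $\bH\Xi=\phi-\bP^*\psi$ vanishes, which means that
$\phi_1=-\ell^*\psi_2$. Since $\Sigma(1-\bP^*W)=(1+W\bP)^*\Sigma$, we obtain
$$
\langle Y\xi,\xi\rangle=-\langle\Sigma\bH\Xi,\Xi\rangle
=-\langle\Sigma\phi,\psi\rangle
=\langle v_2^{-1}\psi_2,\psi_2\rangle-\langle u_1^{-1}\phi_1,\phi_1\rangle .
$$
In the last step we used $\psi_1=u_1^{-1}(\phi_1-d\psi_2)$ and
$\phi_2=v_2^{-1}\psi_2-d^*u_1^{-1}\phi_1$. Finally, $v_2^{1/2}\ell u_1^{-1/2}$
is an isometry, so $\ell u_1^{-1}\ell^*\leq v_2^{-1}$ and the right-hand side is
nonnegative. \eop

For $\lambda\in\C$ and $\eta>0$, we will write
$$
\Pi=(|z-\lambda|^2+\eta^2)^{-1},\quad
\Pi'=(|(z-\lambda)^*|^2+\eta^2)^{-1},\quad
G_{\eta}(\lambda)=\Pi(z-\lambda)^*.
$$
Direct differentiation gives
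\begin{equation}\label{deriv}
\partial_{\lambda}G_{\eta}=G_{\eta}^2,\qquad
\partial_{\bar\lambda}G_{\eta}=-\eta^2\Pi\Pi',\qquad
\partial_{\lambda}\tau(\log\Pi)=\tau(G_{\eta}).
\end{equation}

\begin{Corollary}
Let $0$ be stable for $z$. There is $r_0>0$ such that
\begin{equation}\label{apriori}
\eta\,\tau(\Pi)\leq C\qquad{\rm and}\qquad\eta^2\tau(\Pi\Pi')\leq C
\end{equation}
for $\lambda\in D(0,2r_0)$ and all $\eta>0$. In this disc $\mu_z$ has a real
analytic density $\rho$. Moreover, the coefficient of $a^*$ in $\gamma$ is
$-\pi\rho(0)$, and $v=\lim_{\eta\rightarrow 0}\eta\,\tau((|z|^2+\eta^2)^{-1})$.
\end{Corollary}
{\it Proof.}
Take scalars $a=\lambda$ and $y>0$. Then $Y=y\omega/v>0$. With
$\eta=\sqrt{yY}=y\sqrt{\omega/v}$, statement (i) reads
$\eta\,\tau(\Pi)=\sqrt{v\omega}$ and $\tau(G_{\eta})=\gamma$. The map
$(\lambda,y)\mapsto(\lambda,\eta)$ is a real analytic change of variables near
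the origin, so both functions extend analytically across $\eta=0$. By
\eqref{deriv}, this proves \eqref{apriori} for small $\eta$, and for the other
$\eta$ it is trivial. Also by \eqref{deriv}, $\mu_z$ is the distributional limit
of $-\pi^{-1}\partial_{\bar\lambda}\tau(G_{\eta})$. Hence
$\pi\rho=-\partial_{\bar\lambda}\gamma(\lambda,\bar\lambda,0)$. \eop

\begin{Definition}
{\rm A stable point $w$ is {\it regular} if $\kappa:=\pi\rho(w)>0$.}
\end{Definition}

\section{Continuous circular operators and polynomials}

We now verify regularity in the three cases of the Introduction. We start with
(B), since (A) will be reduced to it.

\begin{Proposition}
In case (B), the point $w$ is regular. In particular, $0$ is a regular point of
$c$, with $v=\kappa=1$.
\end{Proposition}
{\it Proof.}
After rescaling and translating, we can assume that $t=1$ and $w=0$. Take $m=1$
and $L=x+(s_1+is_2)/\sqrt{2}$, so that $\cS(X)=\diag(X_{22},X_{11})$ for scalar
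$X$. By assumption there is $v>0$ such that $h=(x^*x+v^2)^{-1}$ has trace one.
With $k=(xx^*+v^2)^{-1}$, the matrix
$$
W_0=\begin{pmatrix}v&x\\-x^*&v\end{pmatrix}^{-1}
=\begin{pmatrix}vk&-xh\\hx^*&vh\end{pmatrix}
$$
is an admissible solution. An element of the kernel of \eqref{stab} is
determined by its diagonal, which satisfies $v^2\tau(h^2)(X_{11}+X_{22})=0$.
Thus $0$ is stable.

For $y=0$, the solution in Proposition 3.1 has $u_1=v$ and $d=x-a$. The
condition $\omega_2=v$ shows that the coefficient of $a^*$ in $u_2$ is
$\tau(xh^2)/(v\tau(h^2))$. Inserting it into the first order expansion of
$\gamma$, we get
$$
\kappa=v^2\tau(hk)+\frac{|\tau(xh^2)|^2}{\tau(h^2)}>0,
$$
which is the density formula of Zhong [26]. \eop

\begin{Proposition}
In case (A), the point $w$ is regular.
\end{Proposition}
{\it Proof.}
Let $K$ and $K^t$ be the integral operators on $L^{\infty}[0,1]$ with kernels
$|g|^2$ and $|g^t|^2$. They are the covariances of the
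$L^{\infty}[0,1]$-circular element $z=\zeta(g)$. After rescaling, $|g|\geq 1$.
Then $z$ has the *-distribution of $x+c$, where $x=\zeta((|g|^2-1)^{1/2})$ is
*-free from $c$ [21]. By Proposition 4.1, it suffices to show that
$\tau(|x-w|^{-2})>1$.

Suppose that this fails, and let $u=\eta+\eta\,\tau(\Pi)$ at $\lambda=w$. The
Dyson equation for $x+c$ reads
$$
u=\eta+u\,\tau\big((|x-w|^2+u^2)^{-1}\big).
$$
Hence $u$ is bounded and has no positive limit point as $\eta\rightarrow 0$, so
$\eta\,\tau(\Pi)\rightarrow 0$. On the other hand, let $v_1,v_2$ be the
conditional expectations of $\eta\Pi',\eta\Pi$ onto $L^{\infty}[0,1]$. The Dyson
equation over this algebra gives
$$
v_2=\frac{u_1}{|w|^2+u_1u_2},\qquad u_1=\eta+Kv_2,\qquad u_2=\eta+K^tv_1.
$$
Both $v_1$ and $v_2$ have integral $\eta\,\tau(\Pi)$, so $u_1,u_2\rightarrow 0$
uniformly. Therefore $Kv_2\leq(|w|^2+o(1))v_2$. For each $\eta$, the function
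$v_2$ is bounded above and away from zero. It follows that the spectral radius
of $K$ is at most $|w|^2$, a contradiction. \eop

In case (C) we have ${\mathcal A}=\C$, and we view a linearization as a pencil
$L=A_0+\sum_iA_ix_i$ in noncommuting variables. The pencil with the adjoint
coefficients is denoted by $L^*$. Two pencils are {\it equivalent} if they
differ by invertible scalar matrices on the left and on the right. A nonzero
pencil is {\it irreducible} if
$$
\dim(A_0U+\ldots+A_\nu U)>\dim U
$$
for every subspace $0\neq U\neq\C^m$. This says that $L$ is not equivalent to a
block triangular pencil with square diagonal blocks, so $L^*$ is then
irreducible too.

Schur's lemma holds for such pencils. Let $L'B=B'L$, with $L,L'$ irreducible of
size $m$. If $B$ were nonzero and singular, then both the kernel and the range
of $B'$ would have larger dimension than those of $B$, which is impossible.
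Hence $B,B'$ are both zero or both invertible. If $L=L'$, subtraction of an
eigenvalue shows that $B=B'$ is scalar.

\begin{Lemma}
If $f$ is noncomposite, then $f(s_1,\ldots,s_\nu)$ has a linearization $L$ such
that $L_w=L-wJ$ is irreducible for all but finitely many $w$, and is
inequivalent to $L_w^*$ for almost every $w$.
\end{Lemma}
{\it Proof.}
Taking a direct sum over monomials, we can write
$$
f=f_1+\alpha(x)(1-N(x))^{-1}\beta(x).
$$
Here $f_1$ is affine, the row $\alpha(x)=\sum_i\alpha_ix_i$ and the column
$\beta(x)=\sum_i\beta_ix_i$ are linear, and the coefficients of
$N(x)=\sum_iN_ix_i$ are jointly nilpotent. Choose such a representation of the
smallest size and put
$$
L=\begin{pmatrix}f_1&\alpha(x)\\-\beta(x)&1-N(x)\end{pmatrix}.
$$
The coefficients $A_1,\ldots,A_\nu$ have no common null vector
$(\xi_1,\xi')\neq 0$. This is clear if $m=1$, so let $m>1$. If $\xi_1=0$, we
could pass to the quotient by $\C\xi'$. If $\xi_1\neq 0$, all $\beta_i$ would
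lie in the proper invariant subspace $\sum_i{\rm ran}\,N_i$, and we could
restrict to it. Both contradict minimality. By symmetry, there is no common left
null vector.

We use the theorem of Vol\v{c}i\v{c} [25, Corollary 4.1], which builds on [11]:
for all but finitely many $w$, the determinant $\det(f(X)-w)$ is an irreducible
polynomial on $M_n(\C)^{\nu}$ for all large $n$. This determinant equals
$\det L_w(X)$. Suppose that, for such $w$, the pencil $L_w$ is equivalent to a
block upper triangular one. Then one of the two diagonal blocks has nonzero
constant determinant for infinitely many $n$, and hence for all $n$. Up to
equivalence, this block is $1-\sum_iN_i'x_i$, where $\sum_iN_i'\otimes X_i$ is
nilpotent for every $X$. Taking traces of its powers, we see that all nonempty
words in the $N_i'$ have trace zero. So the $N_i'$ generate a nilpotent algebra,
and they have common left and right null vectors. This gives a common null
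vector of $A_1,\ldots,A_\nu$ on one of the two sides, a contradiction.

Finally, Hermitian tuples are Zariski dense, so we can choose one for which the
rational function $w\mapsto\det(f(X)-w)/(f(0)-w)^n$ is nonconstant. If $L_w$ is
equivalent to $L_w^*$ and $w\neq f(0)$, this function is real at $w$. That
happens only on a null set. \eop

\begin{Lemma}
Suppose that $L_w$ is irreducible. Let $W_{\eta}$ be the admissible solution of
\eqref{dyson} for $L_w$, with $a=y_1=y_2=0$ and with $\bb+\eta$ in place of
$\bb$. Then $W_{\eta}$ is bounded for $0<\eta\leq 1$, locally uniformly in $w$.
Each limit point as $\eta\rightarrow 0$ solves \eqref{dyson}, and it is either
admissible or has $v_1=v_2=0$.
\end{Lemma}
{\it Proof.}
Let $A_0$ denote the constant term of $L_w$. In the notation \eqref{blocks},
$$
u_1=\eta+\sum_{i\geq 1}A_iv_2A_i^*,\qquad d=A_0-\sum_{i\geq 1}A_iqA_i.
$$
Write $\hat B=u_1^{-1/2}Bv_2^{1/2}$ for any matrix $B$. The first equation and
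\eqref{schur} show that $\hat A_1,\ldots,\hat A_\nu$ and $\hat d$ are
contractions, and that $q=v_2^{1/2}\hat d^*u_1^{-1/2}$. Hence
$\hat A_0=\hat d+\sum_{i\geq 1}\hat A_i\hat d^*\hat A_i$ is bounded, and
\begin{equation}\label{dom}
\Phi(v_2):=\sum_{i\geq 0}A_iv_2A_i^*\leq Cu_1.
\end{equation}
Since $v_1\leq u_1^{-1}$, the same formulas show that
$$
\Tr(W_{\eta}\cS(W_{\eta}))
=2\sum_{i\geq 1}\big(\Tr(v_1A_iv_2A_i^*)-{\rm Re}\Tr(qA_iqA_i)\big)
$$
is bounded. By \eqref{dyson}, the function
$-\log\det W_{\eta}-\frac12\Tr(W_{\eta}\cS(W_{\eta}))$ has derivative
$\Tr W_{\eta}>0$ with respect to $\eta$. Comparison with $\eta=1$ gives
\begin{equation}\label{det}
\det u_1/\det v_2=\det W_{\eta}^{-1}\leq C.
\end{equation}

Let $\lambda_1\geq\ldots\geq\lambda_m$ denote eigenvalues. By irreducibility and
compactness, $\lambda_{k+1}(\Phi(p))\geq 1/C$ for all projections $p$ of rank
$k$, where $0<k<m$. Thus \eqref{dom} implies that
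$\lambda_k(v_2)\leq C\lambda_{k+1}(u_1)$ for $k<m$, and also that
$\lambda_1(v_2)\leq C\lambda_1(u_1)$. Multiplying these inequalities and using
\eqref{det}, we get $\lambda_1(v_2)\leq C\lambda_m(v_2)$. With $\theta=\Tr v_2$,
it follows that
$$
\theta/C\leq v_2\leq\theta\qquad{\rm and}\qquad u_1\geq\theta/C.
$$
We have $\Tr v_1=\theta$, because $|L_w|$ and $|L_w^*|$ have the same
distribution. The same argument for $-L_w^*$ therefore gives
$\theta/C\leq v_1\leq\theta$. Now $v_1\leq u_1^{-1}$ shows that $\theta\leq C$,
and $q=v_2^{1/2}\hat d^*u_1^{-1/2}$ is bounded. By \eqref{dyson},
$W_{\eta}^{-1}$ is bounded as well. All constants are locally uniform in $w$,
and the two alternatives correspond to a positive and to a zero limit of
$\theta$. \eop

\begin{Proposition}
If $f$ is noncomposite and $z=f(s_1,\ldots,s_\nu)$, then Lebesgue almost every
point of ${\rm supp}\,\mu_z$ is regular.
\end{Proposition}
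{\it Proof.}
Take $L$ from Lemma 4.1. By uniqueness, $W_{\eta}$ is a semialgebraic function
of $(w,\eta)$. Lemma 4.2 then shows that its limit $W_0(w)$ exists for all but
finitely many $w$, and this limit is semialgebraic. After removing a closed null
set, we may assume that both conclusions of Lemma 4.1 hold, that $W_0$ is
smooth, and that the sets $\{v_1=v_2=0\}$ and $\{v_1,v_2>0\}$ are open.

The first set does not meet ${\rm supp}\,\mu_z$. Indeed, on this set
$q^{-1}=A_0-wJ-\sum_{i\geq 1}A_iqA_i$, where $A_0$ is the constant term of $L$.
The map ${\mathcal L}(X)=q^{-1}Xq^{-1}-\sum_{i\geq 1}A_iXA_i$ is symmetric for
the form $\Tr(XX')$, and it satisfies ${\mathcal L}(\partial_wq)=J$ and
${\mathcal L}(\partial_{\bar w}q)=0$. Hence $\partial_{\bar w}\Tr(Jq)=0$. On the
other hand, for $\eta>0$ we have
$$
\partial_w(\tau\otimes\Tr)\log(|L_w|^2+\eta^2)=-\Tr(J(W_{\eta})_{21}),
$$
and the function differentiated here decreases to $2\tau(\log|z-w|)$ plus a
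constant. By the local bound of Lemma 4.2,
$\mu_z=-\pi^{-1}\partial_{\bar w}\Tr(Jq)=0$ on this set.

We claim that the points of the second set are stable. Put $V={\rm Re}\,W_0$,
$U=\cS(V)={\rm Re}\,W_0^{-1}$ and $B_i=W_0\bA_i$. The matrices $U,V$ are
positive definite and $V=W_0UW_0^*=W_0^*UW_0$, so
$$
\sum_iB_iVB_i^*=V\qquad{\rm and}\qquad\sum_iB_i^*UB_i=U.
$$
Write an element of the kernel of \eqref{stab} as $X=QV\Sigma$. Since $\Sigma$
anticommutes with $\bA_i$ and $\Sigma W_0=W_0^*\Sigma$, the equation for $X$
becomes $QV=\sum_iB_iQVB_i^*$. Expanding and using these three identities, we
find that
$$
\sum_i\Tr\big(U[B_i,Q]V[B_i,Q]^*\big)=0.
$$
Therefore $Q$ commutes with each $W_0\bA_i$, and also with
$W_0\bb=1+\sum_iB_i^2$. In other words, with $Q'=W_0^{-1}QW_0$,
$$
\begin{pmatrix}0&L_w\\-L_w^*&0\end{pmatrix}Q
=Q'\begin{pmatrix}0&L_w\\-L_w^*&0\end{pmatrix}.
$$
Schur's lemma gives $Q=\diag(t_1,t_2)$ and $Q'=\diag(t_2,t_1)$ with scalars
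$t_1,t_2$. The $(1,1)$ block of $W_0Q'=QW_0$ shows that $t_1=t_2$, which proves
the claim.

Near a stable point of ${\rm supp}\,\mu_z$, the density is real analytic and not
identically zero. Hence it is positive almost everywhere there. \eop

\section{Spectral idempotents}

In this section $0$ is a regular point of $z$ and $0<r\leq r_0$. We write
$P_r=P(z,D(0,r))$ and $Z_r=r^{-1}zP_r$. By \eqref{apriori}, the spectral
projection of $|z-\lambda|$ for $[0,\eta]$ has trace at most $C\eta$. Hence, for
$|\lambda|\leq r_0$, the resolvent $R(\lambda)=(z-\lambda)^{-1}$ exists as an
affiliated operator, and
\begin{equation}\label{weak}
\sigma_t(R(\lambda))\leq C/t.
\end{equation}
We will integrate it with respect to the quasinorm
$$
\|X\|_*=\sup_{t>0}t^{4/3}\sigma_t(X).
$$
Since $\sigma_t$ vanishes for $t\geq 1$, we have $\|R(\lambda)\|_*\leq C$. We
also have the standard inequality
\begin{equation}\label{quasi}
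\|X_1+\ldots+X_k\|_*\leq Ck^{4/3}\max_j\|X_j\|_*.
\end{equation}
To see this, let $\|X_j\|_*\leq 1$ and split $X_j$ into a part whose support has
trace at most $t/2k$ and a part of trace norm at most $3(2k/t)^{1/3}$. Then
$\sigma_t(\sum_jX_j)\leq(2/t)\cdot 3k(2k/t)^{1/3}$.

\begin{Lemma}
If $|\lambda|,|\lambda'|\leq r_0$, then
$\|R(\lambda)-R(\lambda')\|_*\leq C|\lambda-\lambda'|^{2/3}$.
\end{Lemma}
{\it Proof.}
We have $G_{\eta}^*G_{\eta}\leq\Pi'$ and $G_{\eta}G_{\eta}^*\leq\Pi$. Thus both
derivatives of $G_{\eta}$ in \eqref{deriv} have squared $L^2$ norm at most
$\tau(\Pi\Pi')\leq C\eta^{-2}$. Functional calculus and \eqref{weak} give
$\sigma_t(R-G_{\eta})\leq C\eta^2t^{-3}$. With $\delta=|\lambda-\lambda'|$, we
obtain
$$
\sigma_{3t}(R(\lambda)-R(\lambda'))\leq C\eta^2t^{-3}+C\delta\eta^{-1}t^{-1/2}.
$$
It remains to choose $\eta=\delta^{1/3}t^{5/6}$. \eop

Divide the circle $|\lambda|=r$, starting from the point $r$, into $2^n$ equal
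arcs $\Gamma_j$ with initial points $\lambda_j$. For a continuous function $h$
on the circle, put
$$
I_n(h)=-\frac{1}{2\pi i}\sum_j\Big(\int_{\Gamma_j}h(\lambda)d\lambda\Big)
R(\lambda_j).
$$

\begin{Proposition}
The sums $I_n(h)$ converge in measure to an operator $I(h)$ commuting with $z$,
and
\begin{equation}\label{rate}
\|I(h)-I_n(h)\|_*\leq C\|h\|_{\infty}r^{5/3}2^{-n/3},\qquad
\|I(h)\|_*\leq C\|h\|_{\infty},
\end{equation}
with $C$ independent of $r$. The operator $e_r=I(1)$ is an idempotent with range
projection $P_r$ and kernel projection $P(z,\C\setminus D(0,r))$. Moreover,
$z^ke_r=I(\lambda^k)$ for all $k\geq 0$.
\end{Proposition}
{\it Proof.}
By Lemma 5.1, $I_{n+1}(h)-I_n(h)$ is a sum of $2^n$ terms of quasinorm at most
$C\|h\|_{\infty}(r2^{-n})^{5/3}$. By \eqref{quasi}, its quasinorm is at most
$C\|h\|_{\infty}r^{5/3}2^{-n/3}$. We sum these differences using
$\sigma_t(\sum_kX_k)\leq\sum_k\sigma_{t/(k(k+1))}(X_k)$, where $k\geq 1$. This
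gives convergence and \eqref{rate}.

Next, $zR(\lambda_j)=1+\lambda_jR(\lambda_j)$. Replacing the factor $\lambda_j$
by $\lambda$ under the integral over $\Gamma_j$ causes a total error of
quasinorm $O(2^{4n/3}2^{-2n})$. Therefore
$$
zI(h)=I(\lambda h)-\frac{1}{2\pi i}\oint h(\lambda)d\lambda .
$$
This proves the last assertion. Now let $\alpha$ be a point at distance
$\delta>0$ from the circle. Put $\chi=1$ if $|\alpha|<r$ and $\chi=0$ otherwise,
and let $p=P(z,D(\alpha,\delta/2))$. The same identity gives, for $k\geq 1$,
$$
(e_r-\chi)p=I\big(\delta^k(\lambda-\alpha)^{-k}\big)\cdot
\delta^{-k}(z-\alpha)^kp.
$$
The first factor is bounded in measure, and the second tends to zero in measure
by fact (3) of Section 2. Hence $e_rp=\chi p$. Taking countable unions of such
discs, we see that $e_r$ is the identity on $P_r$ and zero on
$P(z,\{|\lambda|>r\})$. Since the circle is $\mu_z$-null, these two projections
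have supremum one and their traces add up to one. The assertion about $e_r$
follows. \eop

\begin{Proposition}
For small $r$, it holds that $\|Z_r\|\leq 2+Cr$.
\end{Proposition}
{\it Proof.}
First let $\xi_0\in{\mathcal H}$ be a nonzero vector for which the numbers
$x_j=\|(z/r)^j\xi_0\|^2$ are summable. Let $S$ be the weighted shift on $\ell^2$
given by $(S\xi)_0=\sqrt2\,\xi_1$ and $(S\xi)_j=\xi_{j+1}$ for $j\geq 1$. Then
$$
[S,S^*]=\diag(2,-1,0,0,\ldots).
$$
The vector $\xi$ with components $\xi_0$ and $\xi_j=2^{-1/2}(z/r)^j\xi_0$,
$j\geq 1$, satisfies $(z-rS)\xi=0$.

We apply Proposition 3.1(ii) with $a=rS$. By \eqref{ward},
$vY=-[rS,\gamma]$, and the linear part of $\gamma$ contributes
$\kappa r^2[S,S^*]$. The commutator of $S$ with a word of length $k+1$ in
$S,S^*$ is a sum of at most $k+1$ products, each with one factor $[S,S^*]$ and
$k$ shifts. Thus it involves only the coordinates $0,\ldots,k+1$. The inequality
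$\langle Y\xi,\xi\rangle\geq 0$ therefore gives
\begin{equation}\label{rec}
x_1\leq 4x_0+\sum_{k\geq 1}(C_1r)^k\max_{j\leq k+1}x_j,
\end{equation}
with $C_1$ independent of $r$ and $\xi_0$.

Let $\theta=4+60C_1r$, take $r$ so small that $\theta\leq 5$, and let $i$
maximize $x_j\theta^{-j}$. If $i\geq 1$, then \eqref{rec} for the vector
$(z/r)^{i-1}\xi_0$ yields
$$
1\leq 4/\theta+\sum_{k\geq 1}(5C_1r)^k\leq 1-12C_1r+10C_1r,
$$
which is false. Hence $i=0$, and $\|z\xi_0\|^2\leq\theta r^2\|\xi_0\|^2$.

We use this estimate for radii decreasing to $r$. It remains to show that the
vectors with $\limsup_k\|z^k\xi_0\|^{1/k}\leq r$ are dense in $P_r{\mathcal H}$.
By Proposition 5.1, $\|z^ke_r\|_*\leq Cr^k$. Given $\delta>0$, choose
projections $p_k$ with
$$
\tau(1-p_k)\leq\delta(k+1)^{-2},\qquad
\|z^ke_rp_k\|\leq Cr^k\big((k+1)^2/\delta\big)^{4/3},
$$
and let $p$ be their infimum. The range of $e_rp$ consists of vectors of the
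required kind, and its closure has trace at least $\tau(P_r)-2\delta$. Since
$\delta$ is arbitrary, density follows. \eop

\section{Mixed *-moments}

We keep the assumption that $0$ is a regular point of $z$. Since
$\tau(P_r)=\kappa r^2(1+o(1))$, we rescale the singular numbers and the
resolvent by setting
$$
\hat\sigma_t(X)=\sigma_{\kappa r^2t}(X),\qquad
\hat R(\alpha)=\frac{\kappa r^2}{v}R(r\alpha).
$$

\begin{Definition}
{\rm Suppose that a matrix $X_r$ of affiliated operators is given for every $z$
with regular point $0$ and for all small $r$. We call this family
{\it universal} if $\hat\sigma_t(X_r)$ converges as $r\rightarrow 0$, for almost
every $t>0$, to a finite limit which does not depend on $z$.}
\end{Definition}

\begin{Remark}
{\rm If the families $X_r^{(n)}$ are universal and
$$
\lim_{n\rightarrow\infty}\limsup_{r\rightarrow 0}
\hat\sigma_t(X_r-X_r^{(n)})=0
$$
for all $t$ and $z$, then $X_r$ is universal. Indeed, let $X_r$ and $X_r'$
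belong to two operators, possibly equal. Subadditivity of singular numbers gives
$\limsup_r\hat\sigma_t(X_r)\leq\liminf_r\hat\sigma_{t'}(X_r')<\infty$ whenever
$t'<t$.}
\end{Remark}

\begin{Lemma}
For any $\alpha_1,\ldots,\alpha_k\in\C$ and any scalar matrices
$B_1,\ldots,B_k$ of the same shape, the family
$X_r=\sum_j\hat R(\alpha_j)\otimes B_j$ is universal.
\end{Lemma}
{\it Proof.}
After adding zero rows and columns, we can write
$$
X_r=\frac{\kappa r^2}{v}\,\beta_2(z-ra)^{-1}\beta_1
$$
with square matrices $a,\beta_1,\beta_2$, where $a$ is diagonal. By
\eqref{weak}, $\hat\sigma_t(\hat R(\alpha))\leq C/t$. In view of Remark 6.1, we
may thus assume that $\beta_1$ and $\beta_2$ are invertible.

The operator $X_r$ is unchanged if we replace $(a,\beta_1,\beta_2)$ by
$(sas^{-1},s\beta_1,\beta_2s^{-1})$. The sum of the squared Hilbert--Schmidt
norms of these three matrices is a proper function of the invertible matrix $s$.
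We pass to a minimizing triple, chosen independently of $z$. Differentiation
along $s=e^{tB}$, where $B=B^*$, gives
$$
\beta_2^*\beta_2=\beta_1\beta_1^*+[a,a^*].
$$
Now evaluate the series of Proposition 3.1 at $ra$ and
$y=\kappa r^2v^{-1}\beta_1\beta_1^*$. By \eqref{ward} and Corollary 3.1,
$$
Y=y+\frac{\kappa r^2}{v}[a,a^*]+O(r^3)
=\frac{\kappa r^2}{v}\big(\beta_2^*\beta_2+O(r)\big).
$$
In particular, $Y>0$ for small $r$, and the singular numbers of
$X_r'=Y^{1/2}(z-ra)^{-1}y^{1/2}$ agree with those of $X_r$ up to a factor
$1+O(r)$. We have
$$
X_r'X_r'^*(1+X_r'X_r'^*)^{-1}
=Y^{1/2}\big(Y+(z-ra)^*y^{-1}(z-ra)\big)^{-1}Y^{1/2}.
$$
By Proposition 3.1(i), the trace of this operator is $v\Tr Y$. Consequently,
$$
\lim_{r\rightarrow 0}\int_0^{\infty}
\frac{\hat\sigma_t(X_r)^2}{1+\hat\sigma_t(X_r)^2}\,dt=\Tr(\beta_2^*\beta_2),
$$
and this number does not depend on $z$.

The same applies to $\sqrt{\theta}X_r$ for every $\theta>0$. Let $\nu_r$ be the
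image of Lebesgue measure under $t\mapsto\hat\sigma_t(X_r)^2$. The functions
$u\mapsto\theta(1+u)/(1+\theta u)$ span a dense subspace of $C[0,\infty]$. Hence
the finite measures $u(1+u)^{-1}d\nu_r(u)$ have a weak limit on $[0,\infty]$
which does not depend on $z$. Together with the bound
$\hat\sigma_t(X_r)\leq C/t$, this proves the lemma. \eop

The operator $E_r=\kappa rv^{-1}e_r$ and its product with $Z_r$ are contour
integrals of $\hat R$ over the unit circle, so they inherit this property.

\begin{Proposition}
For any scalar matrices $B_1,B_2$ of the same shape, the family
$E_r\otimes B_1+Z_rE_r\otimes B_2$ is universal. Moreover, if
$P_r'=P(z^*,D(0,r))$, then in the corner determined by $P_r$ we have
$$
(E_rE_r^*)^{-1}=\Big(\frac{v}{\kappa r}\Big)^2P_rP_r'P_r,
$$
and the distribution of this operator converges weakly to that of $c^*c$.
\end{Proposition}
{\it Proof.}
We have $E_r=\kappa rv^{-1}I(1)$ and $Z_rE_r=\kappa rv^{-1}I(\lambda/r)$. If $I$
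is replaced by $I_n$, we obtain linear combinations of values of $\hat R$ at
roots of unity, with coefficients independent of $z$ and $r$. By \eqref{rate},
the rescaled singular numbers of the errors are at most
$$
Cr\cdot r^{5/3}2^{-n/3}(r^2t)^{-4/3}=C2^{-n/3}t^{-4/3}.
$$
Lemma 6.1 and Remark 6.1 give the first assertion.

By Proposition 5.1 and fact (2) of Section 2, $P_r'$ is the support projection
of $e_r$. Thus $e_rP_r'P_r=P_r$ and $P_r'P_re_r=P_r'$, which gives the formula
for the inverse. By universality of $E_r$, it suffices to find the limit
distribution for $z=c$. Each $c^k$ is R-diagonal, so $|c^k|$ and $|c^{*k}|$ are
free [18]. By fact (3), $P_r$ and $P_r'$ are then free projections of trace
$r^2$. The law of $r^{-2}P_rP_r'P_r$ in the corner is therefore the free
convolution power of order $r^{-2}$ of the Bernoulli law with mean $r^2$. It
converges to the free Poisson law with parameter one [18], which is the law of
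$c^*c$. \eop

We can now prove the main theorem.

\begin{Theorem}
Let $w$ be a regular point of $z$, which is the case in (A), (B) and (C). Let
$P_r=P(z,D(w,r))$ and $Z_r=r^{-1}(z-w)P_r$, and let $\tau_r$ be the normalized
trace on $P_r{\mathcal M}P_r$. Then
$$
\lim_{r\rightarrow 0}\tau_r(Z_r^{\epsilon_1}\ldots Z_r^{\epsilon_k})
=\tau(c^{\epsilon_1}\ldots c^{\epsilon_k})
$$
for any $\epsilon_1,\ldots,\epsilon_k\in\{1,*\}$, and
$\lim_{r\rightarrow 0}\|Z_r\|=2$.
\end{Theorem}
{\it Proof.}
Regularity in the three cases was shown in Section 4. We can assume that $w=0$.
By Proposition 5.2, $\|Z_r\|\leq 3$ for small $r$. For $\beta,\beta'\in M_k(\C)$
put
$$
Q_r=|1+Z_r\otimes\beta|^2+|Z_r\otimes\beta'|^2,\qquad S_r=|E_r^*|\otimes 1,
$$
both considered in the corner. We take $\beta,\beta'$ so small that
$1/2\leq Q_r\leq 2$. The operator $Q_r^{1/2}S_r$ has the same singular numbers
as
$$
E_r\otimes\begin{pmatrix}1\\0\end{pmatrix}
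+Z_rE_r\otimes\begin{pmatrix}\beta\\ \beta'\end{pmatrix}.
$$
By Proposition 6.1, the families $Q_r^{1/2}S_r$ and $S_r$ are universal.

We next remove the factor $S_r$ by means of the determinant. For
$\varepsilon>0$, consider
$$
\Lambda_r(\varepsilon)=\int_0^{\infty}
\log\frac{\varepsilon+\hat\sigma_t(Q_r^{1/2}S_r)^2}
{\varepsilon+\hat\sigma_t(S_r)^2}\,dt.
$$
The integrand is bounded by $\log 2$ in absolute value and, for small $r$, it
vanishes when $t>k+1$. Hence $\Lambda_r(\varepsilon)$ has a limit as
$r\rightarrow 0$ which does not depend on $z$. Put
$\Theta_r=S_r(\varepsilon+S_r^2)^{-1/2}$. Then
$$
\varepsilon+S_rQ_rS_r=(\varepsilon+S_r^2)^{1/2}
\big(1+\Theta_r(Q_r-1)\Theta_r\big)(\varepsilon+S_r^2)^{1/2}.
$$
By \eqref{rate}, $\log^+S_r$ is integrable, so multiplicativity of the
determinant gives
$$
\Lambda_r(\varepsilon)=\frac{\tau(P_r)}{\kappa r^2}\,
(\tau_r\otimes\Tr)\log\big(1+\Theta_r(Q_r-1)\Theta_r\big).
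$$
The trace on the right differs from $(\tau_r\otimes\Tr)\log Q_r$ by at most
$C(\tau_r\otimes\Tr)(1-\Theta_r)$. By the second part of Proposition 6.1, this
error vanishes when first $r\rightarrow 0$ and then $\varepsilon\rightarrow 0$.
We conclude that $(\tau_r\otimes\Tr)\log Q_r$ has a limit which does not depend
on $z$. For $z=c$, the operator $Z_r$ is exactly circular by fact (4) of
Section 2.

Let $Z$ be any limit point of $Z_r$ in *-moments. We have shown that
$$
(\tau\otimes\Tr)\log(1+Z\otimes\beta+Z^*\otimes\beta^*+Z^*Z\otimes\beta'')
$$
is unchanged when $Z$ is replaced by $c$, for all small $\beta$ and all small
$\beta''\geq\beta^*\beta$. This expression is real analytic in $\beta$ and
Hermitian $\beta''$ near the origin. Hence the equality also holds for
$\beta''=0$. Comparing the homogeneous parts of degree $k$, we see that
$$
(\tau\otimes\Tr)\big((Z\otimes\beta+Z^*\otimes\beta^*)^k\big)
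$$
is the same for $Z$ and $c$, for every $\beta$. Now choose
$$
\beta=\sum_{j:\,\epsilon_j=1}t_j\,e(j,j+1)
+\sum_{j:\,\epsilon_j=*}\bar t_j\,e(j+1,j),
$$
where $e(i,j)$ are matrix units with indices taken modulo $k$. The trace is then
a polynomial in the variables $t_j,\bar t_j$, and the coefficient of
$t_1\ldots t_k$ is $k\,\tau(Z^{\epsilon_1}\ldots Z^{\epsilon_k})$. Therefore $Z$
is circular.

Convergence of *-moments gives $\liminf_r\|Z_r\|\geq\|c\|=2$, and Proposition
5.2 gives the opposite inequality. \eop

\begin{Corollary}
Let $w$ be a regular point of $z$ and let $\Omega$ be a bounded Borel set of
positive area. Then $r^{-1}(z-w)P(z,w+r\Omega)$, considered in its corner,
converges in *-moments as $r\rightarrow 0$ to a
${\rm DT}(\mu_{\Omega},\sqrt{|\Omega|/\pi})$-operator.
\end{Corollary}
{\it Proof.}
By scaling, we can assume that $\Omega\subset D(0,1)$. Then
$P(z,w+r\Omega)=P(Z_r,\Omega)$. Since $\rho$ is continuous and positive at $w$,
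the Brown measure of $Z_r$ converges to that of $c$ in total variation. By
Theorem 6.1 and Lemma 2.1, the pair $(Z_r,P(Z_r,\Omega))$ converges in *-moments
to $(c,P(c,\Omega))$. It remains to use fact (4) of Section 2. \eop

\section{Triangular operator and Schur forms}

Let $Y_n$ be a complex $n\times n$ matrix. Bring it to upper triangular form by
a unitary conjugation, with the eigenvalues arranged by increasing distance from
$w$. The eigenvalues lying in $D(w,r)$ occupy an upper left corner of this form.
We write this corner as
$$
w+r(N_{n,r}+T_{n,r}),
$$
where $N_{n,r}$ is diagonal and $T_{n,r}$ is strictly upper triangular. Below,
$\tr$ and the Schatten norms are normalized by the size of the corner.

\begin{Theorem}
Let $w$ be a regular point of $z$. Suppose that the matrices $Y_n$ have
uniformly bounded norms, that they converge to $z$ in *-moments, and that their
eigenvalue distributions converge weakly to $\mu_z$. Then
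$$
\lim_{r\rightarrow 0}\limsup_{n\rightarrow\infty}
\big|\tr(T_{n,r}^{\epsilon_1}\ldots T_{n,r}^{\epsilon_k})
-\varphi(T^{\epsilon_1}\ldots T^{\epsilon_k})\big|=0
$$
for any $\epsilon_1,\ldots,\epsilon_k\in\{1,*\}$, where $T$ is the triangular
operator.
\end{Theorem}
{\it Proof.}
Fix $l\in{\mathbb N}$ and put $Z_{n,r}=N_{n,r}+T_{n,r}$. For $0\leq j\leq l$,
let $p_j$ be the projection onto the span of the Schur vectors whose eigenvalues
lie in $D(w,r\sqrt{j/l})$, and let $q_j=p_j-p_{j-1}$. For small $r$, the
boundaries of these discs are $\mu_z$-null. We apply Lemma 2.1 as
$n\rightarrow\infty$, and then again, together with Theorem 6.1, as
$r\rightarrow 0$. In this iterated limit, the joint *-moments of
$Z_{n,r},p_1,\ldots,p_l$ converge to those of $c$ and the projections
$P(c,D(0,\sqrt{j/l}))$.

Consequently, the *-moments of the block strictly upper triangular part
$$
T_{n,r}^{(l)}=Z_{n,r}-\sum_{j=1}^{l}q_jZ_{n,r}q_j
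$$
have iterated limits which do not depend on the model. The same is true of
$$
\|T_{n,r}-T_{n,r}^{(l)}\|_2^2=\sum_{j=1}^{l}\|q_jZ_{n,r}q_j\|_2^2
-\|N_{n,r}\|_2^2,
$$
since the eigenvalues of $N_{n,r}$ become uniformly distributed in the unit
disc.

We evaluate these limits on Ginibre matrices with $w=0$. Up to conjugation by a
diagonal unitary, the entries of $T_{n,r}$ above the diagonal are then i.i.d.
Gaussian of variance $1/(nr^2)$ and are independent of the eigenvalues [6]. The
size of the corner is asymptotic to $nr^2$. Thus, in this model, $T_{n,r}$
converges to $T$, and the last displayed quantity converges to $1/(2l)$.

In every model we have $\|T_{n,r}\|_p\leq\|Z_{n,r}\|_p+1$ and
$\|T_{n,r}^{(l)}\|_p\leq 2\|Z_{n,r}\|_p$ for $1\leq p<\infty$, and the iterated
limit of $\|Z_{n,r}\|_p$ is at most $2$. By H\"older's inequality, a given
*-moment of $T_{n,r}$ differs from that of $T_{n,r}^{(l)}$ by $O(l^{-1/2})$ in
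the iterated upper limit. Applying this to the given model and to the Ginibre
model, and letting $l\rightarrow\infty$, we obtain the assertion. \eop

\begin{Remark}
{\rm The bounds in this proof depend only on $z$ and $w$. By passing to
subsequences, we see that if random matrices satisfy the assumptions in
probability, then the conclusion also holds in probability. This covers the
following ensembles.
\begin{enumerate}
\item
Sums of $\sqrt t$ times a Ginibre matrix and an independent matrix of bounded
norm which converges in *-moments to $x$. The limit is as in (B), and the
convergence of eigenvalue distributions is due to \'Sniady [22].
\item
Matrices with independent centered complex Gaussian entries of variances
$|g(i/n,j/n)|^2/n$, where $g$ is continuous and does not vanish. They are sums
of the preceding kind, and their limit is as in (A) [15,20].
\item
Noncomposite polynomials in independent GUE matrices. The limit is as in (C)
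[24], and the convergence of eigenvalue distributions is proved in [4].
\end{enumerate}}
\end{Remark}

\begin{Corollary}
Under the assumptions of Theorem 7.1, it holds that
$$
\lim_{r\rightarrow 0}\limsup_{n\rightarrow\infty}
\Big|\tr\big((T_{n,r}^*T_{n,r})^k\big)-\frac{k^k}{(k+1)!}\Big|=0
$$
for any $k\in{\mathbb N}$.
\end{Corollary}
{\it Proof.}
We combine Theorem 7.1 with the formula $\varphi((T^*T)^k)=k^k/(k+1)!$, which
was found in [7] and derived in [15] from the enumeration of alternating ordered
rooted trees. \eop

\end{document}
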